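# Rigidity of Phase Harmonic Correlations and Recovery of Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations of rectified convolutional coefficients are spatial averages, yet sparse signals have been reconstructed from them numerically. We prove that phase harmonic correlations determine every finite energy signal up to a translation. This holds for Gabor filters in any dimension, for Cauchy wavelets over any interval of scales, and for usual wavelet banks after an arbitrarily small detuning. Approximate solutions are also rigid: signals whose correlations converge to those of $x$ become locally multiples of translates of $x$. One $L^1$ norm forces a single copy, so that recovery is stable exactly when the coefficients of $x$ are integrable. Finally, $4K+1$ correlations determine all non-negative $K$-sparse digital images, and $O(K)$ correlations determine all piecewise polynomial signals with $K$ breakpoints.

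*Keywords:* phase harmonics, wavelets, complete invariants, sparsity

## 1. Introduction

A convolutional layer followed by a rectifier turns a signal into a family of feature maps. Their Gram matrix is integrated over space and keeps no explicit record of positions. Such matrices are standard texture descriptors (Gatys et al., 2015), in the line of Portilla & Simoncelli (2000). Mallat, Zhang & Rochette (2020) showed that their entries are correlations of phase harmonics, obtained by multiplying the phase of complex coefficients by integers. These correlations are now used to model textures and physical fields (Allys et al., 2020; Zhang & Mallat, 2021).

Mallat et al. (2020) also observed that the correlations can retain much more than a texture. A gradient descent on correlations and $L^1$ norms reconstructs sparse signals and images up to a translation, whereas realizations of ergodic processes are not recovered. These experiments raise three questions. Do the correlations determine the signal? What is the role of sparsity? How many correlations are needed?

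The closest published result that we know is due to Mongia et al. (2016). They recover a generic discrete one-dimensional signal from a rectified Gram matrix, with enough random filters that some of them respond at a single position. Cahill et al. (2020) construct complete Lipschitz translation invariants in finite dimension. Triple correlations determine compactly supported images (Yellott & Iverson, 1992), but not all integrable functions (Jaming & Kolountzakis, 2003). Recovery from a Fourier phase (Hayes et al., 1980) or a wavelet modulus (Mallat & Waldspurger, 2015) uses individual coefficients, which are lost here in the spatial integral.

Our main result is a rigidity theorem for all of $L^2(\mathbb R^d)$, with no assumption on the support, the mean or the spectrum of the signal. The correlations of $x$ determine $x$ up to a translation. Moreover, they can only be approached by signals that are locally made of copies of $x$. Correlations do not count these copies, but an $L^1$ norm does. This explains the role of sparsity.

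The proof uses the phase of one channel as a system of coordinates, with countably many positions above each value. Correlations give the phases of another channel at these positions. These phases identify each position, because two positions with equal phases would produce a periodic function that decays at infinity. Replacing positions by local measurements is the idea of signature curves (Calabi et al., 1998). For stability we look at signals from a random position, as in Benjamini & Schramm (2001). The splitting into remote copies is the dichotomy of Lions (1984).

The general theorems need a continuous filter parameter, however small its range, and we show that no lattice of Gabor frequencies is enough. Stability is proved without a rate. We do not prove the approximation rates measured by Mallat et al. (2020), nor the convergence of their algorithm.

Section 2 introduces the filters and the phase coordinates. Section 3 proves completeness. Section 4 describes approximate solutions and derives stability for sparse signals. Section 5 proves exact recovery from a number of correlations proportional to the sparsity.

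**Notations:** Signals are real and filters may be complex. We write $\varphi(z)$ for the phase of $z$, $z^*$ for its conjugate, and $[z]^k=|z|e^{ik\varphi(z)}$ with $[0]^k=0$. The norms of $L^2$ and $L^1$ are $\|\cdot\|$ and $\|\cdot\|_1$, and $\widehat x(\omega)=\int x(u)e^{-i\omega\cdot u}du$. The image of a measure $\nu$ under a map $\sigma$ is $\sigma_\#\nu$.

## 2. Phases as Coordinates

Section 2.1 defines the filter families and their correlations. Section 2.2 proves that phases give local coordinates and separate positions.

### 2.1 Detuned Filters and Their Correlations

**Detuning.** Fix $r>0$ and let $\Lambda=\{\lambda\in\mathbb R^d:|\lambda|<r\}$. A filter $\psi$ is *admissible* if $e^{r|\omega|}\widehat\psi(\omega)$ is bounded. Its detuned versions are
$$\widehat\psi_\lambda(\omega)=\widehat\psi(\omega)\,e^{\lambda\cdot\omega},\qquad\lambda\in\Lambda .$$
The radius $r$ can be decreased at will. There are three main examples.

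- If $\widehat\psi(\omega)=e^{-|\omega|^2/2}$ then $\psi_\lambda$ is the Gabor filter of frequency $\lambda$, up to a positive constant.
- If $d=1$, $r<1$ and $\widehat\psi(\omega)=\omega^me^{-\omega}1_{\omega>0}$ then $\psi_\lambda$ is the Cauchy wavelet of scale $1-\lambda$, up to a positive constant.
- Morlet wavelets are admissible, and so are the bump and steerable bump wavelets of Mallat et al. (2020). Detuning moves their mean frequency and preserves their frequency support.

**Holomorphic extension.** For $x\in L^2(\mathbb R^d)$, the function $W=x\star\psi$ tends to zero at infinity and extends holomorphically to the tube $T=\mathbb R^d+i\Lambda$, with
$$x\star\psi_\lambda(u)=W(u-i\lambda).$$
Plancherel's formula bounds $\|W(\cdot+\zeta)\|$ uniformly for $\zeta\in T$. With the mean value inequality, it gives for each compact $B\subset T$
$$\int\sup_{\zeta\in B}|W(u+\zeta)|^2\,du\le A_B\|x\|^2. \tag{2.1}$$
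Let $\mathcal H$ be the space of holomorphic functions on $T$, with the topology of locally uniform convergence. A non-zero element of $\mathcal H$ vanishes only on a null subset of each slice $\mathbb R^d-i\lambda$ or $u-i\Lambda$.

**Correlations.** The phase harmonic correlations of two admissible filters $g$ and $\psi$ are
$$C_{g,\psi}x(\lambda,k,\lambda',k')=\int[x\star g_\lambda(u)]^{-k}\,[x\star\psi_{\lambda'}(u)]^{k'}\,du,$$
for $\lambda,\lambda'\in\Lambda$ and $k,k'\in\mathbb Z$. We write $C_g=C_{g,g}$. A correlation is *even* if $k$ and $k'$ are even. With $\rho(a)=\max(a,0)$, the *rectified correlations* are
$$\int\rho\big(\mathrm{Re}(e^{-i\alpha}x\star g_\lambda)\big)\,\rho\big(\mathrm{Re}(e^{-i\alpha'}x\star\psi_{\lambda'})\big)\,du .$$

We use two facts from Mallat et al. (2020, Section 2). First, the Fourier coefficients of $\rho(\cos\alpha)$ are non-zero exactly when $k$ is even or $k=\pm1$. Rectified correlations are thus equivalent to the correlations with these exponents. Second,
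$$|[z]^k-[z']^k|\le\max(1,|k|)\,|z-z'|. \tag{2.2}$$

### 2.2 Phase Coordinates and Separation

**Definition 2.1.** An admissible filter $g$ is a *reference filter* in either of the following cases. Each case defines a *phase coordinate* $p$ where $X=x\star g$ does not vanish, with values in a group $\mathcal P$.

- The filter is real. Then $p=\nabla X/X$ and $\mathcal P=\mathbb R^d$, whose characters are $\chi(c)=e^{ib\cdot c}$ for $b\in\mathbb R^d$.
- The filter is analytic, which means that $d=1$ and $\widehat g(\omega)=0$ for $\omega<0$. Then $p=e^{2i\varphi(X)}$ and $\mathcal P$ is the unit circle, whose characters are $\chi(c)=c^m$ for $m\in\mathbb Z$.

For a real filter, $-p$ is the gradient at $\lambda=0$ of the phase of $x\star g_\lambda$. It is read from high harmonics of slightly detuned channels.

**Lemma 2.2.** *Let $g$ be a reference filter.*

*(i) If $X\neq0$ then $p$ is a local diffeomorphism on an open set $\Omega\subset\mathbb R^d$ of full measure.*

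*(ii) For each character $\chi$ there are $\lambda_N\in\Lambda$ and even integers $k_N$ such that $[x\star g_{\lambda_N}]^{-k_N}$ converges to $|X|\chi(p)$ in $L^2$, uniformly for $\|x\|\le1$.*

*Proof:* Suppose that $g$ is analytic. The function $\mathrm{Im}(X^*X')$ is $|X|^2$ times the derivative of the phase. It is real-analytic, with integral $(2\pi)^{-1}\int\omega|\widehat X|^2d\omega>0$. This proves (i). Statement (ii) follows from $[X]^{2m}=|X|p^m$.

Suppose that $g$ is real. Choose $u_0$ with $X(u_0)\ne0$, and a ball around $u_0$ on whose boundary $|X|\le|X(u_0)|/2$. For all small $c\in\mathbb R^d$, the maximum of $|X(u)|e^{-c\cdot u}$ on this ball is reached at an interior point, where $p=c$. By Sard's theorem, $\det Dp$ is not identically zero. Since $X^{2d}\det Dp$ is real-analytic on $\mathbb R^d$, we obtain (i).

For (ii), take $\lambda_N=b/N$ and $k_N=N$, with $N$ even and large. Let $S(u)=\sup_{|\zeta|\le r/2}|X(u+\zeta)|$. Cauchy's estimates give $|\nabla X|=O(S)$ and
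$$X(u-ib/N)=X(u)-iN^{-1}b\cdot\nabla X(u)+O(N^{-2}S(u)).$$
Fix $\delta>0$. Where $|X|\ge\delta S$, the difference $[X(u-ib/N)]^{-N}-|X|e^{ib\cdot p}$ is $O_\delta(S/N)$. Elsewhere its modulus is at most $(2\delta+O(1/N))S$. We conclude with (2.1), by letting $N\to\infty$ and then $\delta\to0$. $\Box$

It follows that the integrals
$$Ix(\chi,\lambda,k)=\int\chi(p(u))\,|X(u)|\,[W(u-i\lambda)]^k\,du=\lim_{N}C_{g,\psi}x(\lambda_N,k_N,\lambda,k) \tag{2.3}$$
are limits of correlations, uniformly on bounded subsets of $L^2$.

**Separation.** A fiber $\{u\in\Omega:p(u)=c\}$ is countable, but it may be infinite. We distinguish its points by the way their phases vary with $\lambda$.

Two non-zero functions $F,G\in\mathcal H$ are *aligned* if $F(-i\lambda)G(-i\lambda)^*$ is real for all $\lambda\in\Lambda$. This is an equivalence relation. By analyticity, if $F$ and $G$ are not aligned then this product is real only for a null set of $\lambda$.

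**Lemma 2.3.** *If $W=x\star\psi\neq0$ and $u\neq u'$ then $W(u+\cdot)$ and $W(u'+\cdot)$ are not aligned.*

*Proof:* Let $W^\sharp(z)=W(z^*)^*$, which belongs to $\mathcal H$. Alignment means that
$$W(u'+\zeta)\,W^\sharp(u-\zeta)=W(u+\zeta)\,W^\sharp(u'-\zeta)$$
for $\zeta\in i\Lambda$, and hence for all $\zeta\in T$. For real $\zeta=t$, it says that $G(t)=W(u'+t)W(u-t)^*$ has period $u'-u$. Since $G$ tends to zero at infinity, it vanishes. This is impossible for a product of two non-zero real-analytic functions. $\Box$

## 3. Completeness of Harmonic Correlations

Section 3.1 matches the positions of $x$ with those of any competitor. Section 3.2 derives recovery up to a translation. Section 3.3 shows that one directional wavelet can replace the reference filter, for images having a phase singularity.

### 3.1 Matching of Positions

The competitor is described by a general measure, because in Section 4 it will only be a limit of signals.

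**Proposition 3.1.** *Let $g$ be a reference filter and $\psi$ an admissible filter, with $X=x\star g\ne0$ and $W=x\star\psi\ne0$. Let $\nu$ be a finite positive Borel measure on pairs $(c,F)\in\mathcal P\times(\mathcal H\setminus\{0\})$, such that $\sup_B|F|$ is integrable for each compact $B\subset T$. Suppose that*
$$\int\chi(c)\,[F(-i\lambda)]^k\,d\nu=Ix(\chi,\lambda,k) \tag{3.1}$$
*for all $\chi$, all $\lambda\in\Lambda$ and all even $k$.*

*Then for almost every $(c,F)$ there is a unique $\sigma\in\Omega$ such that $p(\sigma)=c$ and $F$ is aligned with $W(\sigma+\cdot)$. The map $\sigma$ is Borel, and for every $\lambda\in\Lambda$*
$$\sigma_\#\big(|F(-i\lambda)|\,\nu\big)=|X(u)|\,|W(u-i\lambda)|\,du. \tag{3.2}$$
*If (3.1) also holds for odd $k$ then $F(-i\lambda)W(\sigma-i\lambda)^*\ge0$ on $\Lambda$, for almost every $(c,F)$.*

*Proof:* Take phases modulo $\pi$. For $u\in\Omega$ with $W(u-i\lambda)\ne0$, define
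$$\Phi_\lambda(u)=\big(p(u),\varphi(W(u-i\lambda))\big).$$
A finite measure on $\mathcal P\times\mathbb R/\pi\mathbb Z$ is determined by its Fourier transform. Thus (3.1) says that the image of $|F(-i\lambda)|\nu$ under $(c,\varphi(F(-i\lambda)))$ is
$$\mu_\lambda=(\Phi_\lambda)_\#\big(|X(u)||W(u-i\lambda)|\,du\big).$$
The sets and maps below are Borel, because $\Omega$ is covered by countably many open sets on which $p$ has a continuous inverse.

The measure $\mu_\lambda$ is carried by the range of $\Phi_\lambda$. By Fubini's theorem, almost every $(c,F)$ therefore has the following property. For almost every $\lambda$, there is a point $u$ in the fiber of $c$ such that $F(-i\lambda)$ and $W(u-i\lambda)$ have the same phase. The fiber is countable, so one point $\sigma$ serves for a set of $\lambda$ of positive measure. Hence $F$ is aligned with $W(\sigma+\cdot)$. This point is unique by Lemma 2.3.

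Let $E_\lambda$ be the set of $u\in\Omega$ where $\Phi_\lambda$ is defined and takes a value that it takes nowhere else. By Lemma 2.3 and the countability of fibers, each $u\in\Omega$ belongs to $E_\lambda$ for almost every $\lambda$. Fubini's theorem shows that, for almost every $\lambda$, the set $E_\lambda$ carries both the Lebesgue measure and $\sigma_\#\nu$.

For such a $\lambda$, both sides of (3.2) have image $\mu_\lambda$ under $\Phi_\lambda$. This map is injective on $E_\lambda$, so the two sides are equal. By dominated convergence they depend continuously on $\lambda$ in total variation, which proves (3.2) for every $\lambda$.

If odd exponents are included, the property above holds with phases modulo $2\pi$. No point of the fiber other than $\sigma$ is aligned with $F$. The point that serves is therefore $\sigma$ for almost every $\lambda$, which gives the last statement. $\Box$

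### 3.2 Recovery up to a Translation

When the competitor is a signal, Lemma 2.3 applies to it as well. The matching is then injective.

**Proposition 3.2.** *Let $g,\psi,x$ be as in Proposition 3.1. Let $y\in L^2(\mathbb R^d)$ have phase coordinate $p_y$. If the even correlations of $C_{g,\psi}y$ and $C_{g,\psi}x$ agree then*
$$y\star\psi=a\,W(\cdot-\tau)\quad\text{and}\quad p_y=p(\cdot-\tau)\ \text{ a.e.}$$
*for some $\tau\in\mathbb R^d$ and some real $a\neq0$. If all correlations agree then $a>0$.*

*Proof:* Let $Y=y\star g$ and $V=y\star\psi$. They are non-zero because $\int|Y||V|=\int|X||W|>0$. Let $\nu$ be the image of $|Y(v)|^2dv$ under
$$v\mapsto\big(p_y(v),\,V(v+\cdot)/|Y(v)|\big).$$
By (2.1) and (2.3), it satisfies the hypotheses of Proposition 3.1.

View $\sigma$ as a function of $v$. It is injective, by Lemma 2.3 applied to $V$. We may therefore divide (3.2) at $\lambda$ by (3.2) at $0$, and obtain for almost every $v$
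$$\frac{|V(v-i\lambda)|}{|V(v)|}=\frac{|W(\sigma(v)-i\lambda)|}{|W(\sigma(v))|}.$$
This holds simultaneously for a countable dense set of $\lambda$, and hence for all $\lambda$. Together with alignment, it gives $V(v-i\lambda)^2=a^2W(\sigma(v)-i\lambda)^2$, where $a$ is real and independent of $\lambda$. By analyticity, and for a suitable sign of $a$, we get $V=aW(\cdot-\tau)$ with $\tau=v-\sigma(v)$.

A non-zero function of $L^2$ is not proportional to a non-trivial translate of itself, so $\tau$ does not depend on $v$. Thus $p_y(v)=p(\sigma(v))=p(v-\tau)$. The sign of $a$ follows from the last statement of Proposition 3.1. $\Box$

A countable set of filters *covers all frequencies* if, for almost every $\omega$, one of their Fourier transforms is non-zero at $\omega$ or at $-\omega$. A Gaussian does so alone, and so does a Cauchy wavelet.

**Theorem 3.3.** *Let $g$ be a reference filter and $x,y\in L^2(\mathbb R^d)$.*

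*(i) Suppose that $g$ covers all frequencies. Then $C_gx=C_gy$ if and only if $y$ is a translate of $x$. If only the rectified correlations agree then $y=\pm x(\cdot-\tau)$ for some $\tau$. The sign is $+$ if $\widehat x\ne0$ almost everywhere, in particular if $x\neq0$ has a compact support.*

*(ii) Suppose that $g$ is real, that $x\star g\neq0$, and that $g$ and the admissible filters $\psi^1,\psi^2,\dots$ together cover all frequencies. If $C_gx=C_gy$ and $C_{g,\psi^j}x=C_{g,\psi^j}y$ for all $j$, then $y$ is a translate of $x$.*

*Proof:* The correlations give $\|Y\|=\|X\|$, which settles the case $x=0$ in (i). Otherwise, Proposition 3.2 with $\psi=g$ gives $Y=\pm X(\cdot-\tau)$, with the sign $+$ when all correlations agree. If $g$ covers all frequencies then $y=\pm x(\cdot-\tau)$, because the signals are real.

Suppose that the rectified correlations agree and that the sign is $-$. Then $C_gx(0,0,\lambda,1)$ equals its opposite, so the holomorphic function $\zeta\mapsto\int|X(u)|X(u+\zeta)\,du$ is zero. The Fourier transform of $|X|$ thus vanishes wherever $\widehat X$ does not. If $\widehat x\neq0$ almost everywhere, Hermitian symmetry gives $|X|=0$, a contradiction. This proves (i).

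For (ii), translate $y$ so that $Y=X$. If $x\star\psi^j=0$ then $\int|X||y\star\psi^j|=0$, so $y\star\psi^j=0$. Otherwise Proposition 3.2 gives
$$y\star\psi^j=a_j\,x\star\psi^j(\cdot-\tau_j),\qquad a_j>0,\qquad p=p(\cdot-\tau_j).$$
Since $p=\nabla X/X$, the last identity makes $X(\cdot-\tau_j)$ proportional to $X$. Hence $\tau_j=0$. The correlation with $k=k'=0$ then gives $a_j=1$. All filters have the same output on $x$ and $y$, so $x=y$. $\Box$

Part (ii) applies to the wavelet banks of Mallat et al. (2020), once detuned. Their low-pass filter is Gaussian, so (i) also applies to it. What (ii) adds is that the low-pass filter may be band-limited. Each frequency band is then recovered and positioned from its own correlations with the low frequencies, even across a gap in the spectrum.

**Lattices of frequencies.** The continuous parameter cannot be replaced by a lattice. The following example is in the spirit of those of Alaifari & Wellershoff (2022) for phase retrieval.

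Let $\widehat g(\omega)=e^{-|\omega|^2/2}$. Given a lattice of frequencies, choose $t\ne0$ such that $\lambda\cdot t\in4\pi\mathbb Z$ for each $\lambda$ in the lattice. Let $x=c_0g+c_1g(\cdot-t)$ with $c_0,c_1>0$. On the lattice,
$$X(u-i\lambda)=e^{|\lambda|^2/4}\,e^{i\lambda\cdot u/2}\,X(u).$$
Each correlation is thus a fixed multiple of $\int X(u)^2e^{i\beta\cdot u}du$, with $\beta\cdot t\in2\pi\mathbb Z$. This integral is symmetric in $(c_0,c_1)$. Exchanging $c_0\neq c_1$ gives two signals which are not translates of each other, and whose correlations agree for all lattice frequencies and all harmonics.

### 3.3 Directional Wavelets and Phase Singularities

A complex directional wavelet is not a reference filter. For images, a single zero of its coefficients is a substitute. A *phase singularity* of $W$ is a zero $u_0\in\mathbb R^2$ at which $DW:\mathbb R^2\to\mathbb C$ is invertible. Images having one form an open subset of $L^2(\mathbb R^2)$. This set is dense as soon as it is not empty, since one can add a small and remote copy of such an image to any other.

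**Theorem 3.4.** *Let $d=2$ and let $\psi$ be admissible. Suppose that $W=x\star\psi$ has a phase singularity. If $y\in L^2(\mathbb R^2)$ and the even correlations of $C_\psi y$ and $C_\psi x$ agree, then $y\star\psi=\pm W(\cdot-\tau)$ for some $\tau$.*

*Proof:* Let $V=y\star\psi$, so that $\|V\|=\|W\|>0$. Write $\theta(u,\lambda)$ and $\tilde\theta(v,\lambda)$ for the phases of $W(u-i\lambda)$ and $V(v-i\lambda)$ modulo $\pi$. Away from the zeros, set
$$J_x=(\lambda,\theta,\nabla_\lambda\theta),\qquad J_y=(\lambda,\tilde\theta,\nabla_\lambda\tilde\theta).$$
For even $k$ and even $N\to\infty$, dominated convergence gives
$$C_\psi x(\lambda,N-k,\lambda+b/N,N)\to\int|W(u-i\lambda)|^2e^{ik\theta+ib\cdot\nabla_\lambda\theta}du .$$
Inverting the Fourier transform in $(k,b)$ and integrating in $\lambda$ yields
$$(J_x)_\#\big(|W|^2du\,d\lambda\big)=(J_y)_\#\big(|V|^2dv\,d\lambda\big). \tag{3.3}$$

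*Geometry near the singularity.* Let $O$ be a small neighborhood of $(u_0,0)$ with the zeros of $W(u-i\lambda)$ removed. The real and imaginary parts of $\nabla W$ are independent there, which has three consequences.

1. The zeros form a graph $\lambda=\ell(u)$, and $D\ell$ is invertible.
2. On $O$, the vector $\xi=\nabla_u\theta=\mathrm{Im}(\nabla W/W)$ is non-zero and $\nabla_u\nabla_\lambda\theta$ is invertible. Indeed, writing $e^{-i\theta}\nabla W=e_1+ie_2$, we have $|W|^2\nabla_u\nabla_\lambda\theta=e_1e_1^t-e_2e_2^t+O(|W|)$.
3. For each unit vector $n$, the equation $\mathrm{Im}(W^*\,n\cdot\nabla W)(u-i\lambda)=0$ defines near $\lambda=0$ a regular analytic arc $\Gamma_{u,n}$ through $\ell(u)$. This follows from the implicit function theorem, uniformly in $n$.

*Equal jets imply alignment.* We claim that for almost every $(u,\lambda)\in O$, the equality $J_y(v,\lambda)=J_x(u,\lambda)$ implies that $V(v+\cdot)$ and $W(u+\cdot)$ are aligned.

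By item 2, $J_x$ is an analytic immersion on $O$. Cover $O$ by countably many pieces that it embeds as analytic hypersurfaces. By analyticity, the preimage of such a hypersurface under $J_y$ is the union of an open set and a null set. The map $J_x^{-1}\circ J_y$ sends this null set to a null set, and by Sard's theorem it does the same to its critical points. For almost every $(u,\lambda)$, each solution $v$ therefore extends to a local diffeomorphism $(u,\lambda)\mapsto(v(u,\lambda),\lambda)$ along which $J_y=J_x$.

Let $\eta=\nabla_v\tilde\theta$. Differentiating $\tilde\theta=\theta$ and using $\nabla_\lambda\tilde\theta=\nabla_\lambda\theta$ gives an identity of one-forms
$$\kappa:=\xi\cdot du=\eta\cdot dv.$$
By item 2, $(u,\xi)$ are local coordinates and $d\kappa$ is non-degenerate. Hence $(v,\eta)$ are local coordinates too. The vector field $Z$ defined by $\iota_Zd\kappa=\kappa$ equals both $\xi\cdot\partial_\xi$ and $\eta\cdot\partial_\eta$. Along its flow, $u$, $v$ and the direction of $\xi$ are constant. Thus $\lambda$ moves on $\Gamma_{u,n}$, with $n\perp\xi$.

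On such a flow line, the function $\lambda\mapsto\mathrm{Im}\big(W(u-i\lambda)^*V(v-i\lambda)\big)$ vanishes together with its gradient. By analyticity this remains true on the whole arc, and in particular at $\ell(u)$. There $W$ vanishes and its differential in $\lambda$ maps onto $\mathbb C$, so $V(v-i\ell(u))=0$.

The map $(u,\lambda)\mapsto v(u,\lambda)-i\ell(u)$ thus takes its values in the zero set of $V$, which is a complex curve. Its real rank is at most $2$. Since $D\ell$ already has rank $2$, we get $\partial_\lambda v=0$. So $v=\gamma(u)$ locally, the phases agree for an open set of $\lambda$, and the claim follows.

*Moduli.* The claim also holds with $x$ in place of $y$. By Lemma 2.3, for almost every point of $O$, its image under $J_x$ has exactly one preimage under $J_x$ and at most one under $J_y$. By (3.3), some of these points do have a preimage under $J_y$. Near one of them, (3.3) becomes
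$$|V(\gamma(u)-i\lambda)|^2\,|\det D\gamma(u)|=|W(u-i\lambda)|^2 .$$
The ratio of the moduli does not depend on $\lambda$. With alignment, this makes $V$ a real multiple of a translate of $W$. The multiple is $\pm1$ because $\|V\|=\|W\|$. $\Box$

## 4. Stability and Sparsity

A reconstruction algorithm only matches correlations approximately. Section 4.1 describes all approximate solutions. Section 4.2 shows that an $L^1$ norm selects the translates of $x$ among them. We take $\psi=g$ throughout.

### 4.1 Rigidity of Patch Distributions

Draw a position $u$ with the energy density $|X(u)|^2$, and look at the normalized signal around it. The *patch distribution* $\nu_x$ is the image of $|X(u)|^2du$ under
$$u\mapsto F_u=X(u+\cdot)/|X(u)|\in\mathcal H .$$
It describes the joint behavior of any number of positions and channels. A correlation only involves two channels at one position. The correlations nevertheless control the whole distribution.

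**Theorem 4.1.** *Let $g$ be a reference filter and let $x\star g\ne0$. If $(x_n)$ is bounded in $L^2(\mathbb R^d)$ and $C_gx_n\to C_gx$ pointwise, then $\nu_{x_n}\to\nu_x$ weakly. If only the even correlations converge, the same holds after identifying $F$ with $-F$.*

*Proof:* The masses of the $\nu_{x_n}$ are bounded. By (2.1), so are the integrals $\int\sup_B|F|^2d\nu_{x_n}$, for each compact $B$. Markov's inequality and Montel's theorem show that the sequence is tight. It is enough to identify the limit $\nu$ of a convergent subsequence.

This limit is carried by functions with $|F(0)|=1$, which are real on $\mathbb R^d$ when $g$ is real. By lower semicontinuity, $\sup_B|F|^2$ is $\nu$-integrable and
$$\int|F(-i\lambda)|^2d\nu\le\lim_n\|x_n\star g_\lambda\|^2=\|x\star g_\lambda\|^2. \tag{4.1}$$

The phase coordinate is a continuous function of the patch, namely $c=\nabla F(0)/F(0)$ or $c=F(0)^2$. The function $\chi(c)[F(-i\lambda)]^k$ is therefore continuous. Its second moments under $\nu_{x_n}$ are bounded, so its integrals converge to its integral under $\nu$. These integrals are $Ix_n(\chi,\lambda,k)$, and they converge to $Ix(\chi,\lambda,k)$ because the limit in (2.3) is uniform. Hence $\nu$ satisfies the hypotheses of Proposition 3.1.

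At $\lambda=0$, equation (3.2) gives $\sigma_\#\nu=|X(u)|^2du$. For general $\lambda$ it then gives
$$\int|F(-i\lambda)|\,|F_\sigma(-i\lambda)|\,d\nu=\int|F_\sigma(-i\lambda)|^2d\nu=\|x\star g_\lambda\|^2 .$$
Expanding the square and applying (4.1), we find
$$\int\big(|F(-i\lambda)|-|F_\sigma(-i\lambda)|\big)^2d\nu\le0 .$$
Almost every $F$ thus has the modulus of $F_\sigma$ on a countable dense subset of $i\Lambda$, and hence on $i\Lambda$. It is also aligned with $F_\sigma$, so $F=\pm F_\sigma$. The sign is $+$ when all correlations converge. Since $\sigma_\#\nu=|X|^2du$, this proves the theorem. $\Box$

Around most of its energy, $x_n\star g$ is therefore close to a multiple of a translate of $x\star g$, over regions whose size tends to infinity. The theorem holds even if $x_n$ spreads out and its amplitude tends to zero everywhere. A synthesis which matches all the correlations of a finite energy example can only copy it.

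### 4.2 Stable Recovery of Sparse Signals

The algorithm of Mallat et al. (2020) also matches means such as $\|x\star g\|_1$, which measure sparsity. One such mean determines the number of copies. We add a bound on the total energy, to prevent it from escaping to infinite frequencies.

**Theorem 4.2.** *Let $g$ be a reference filter which covers all frequencies, and let $x\in L^2(\mathbb R^d)$ be non-zero. The following are equivalent.*

*(i) $\|x\star g\|_1<\infty$.*

*(ii) Every sequence $(x_n)$ in $L^2(\mathbb R^d)$ such that*
$$C_gx_n\to C_gx,\qquad\limsup_n\|x_n\star g\|_1\le\|x\star g\|_1,\qquad\limsup_n\|x_n\|\le\|x\| \tag{4.2}$$
*satisfies $\inf_\tau\|x_n-x(\cdot-\tau)\|\to0$.*

*The same equivalence holds for rectified correlations, with convergence up to a sign.*

*Proof:* Assume (i). It is enough to prove convergence along a subsequence of any given subsequence. The functions $X_n=x_n\star g$ are uniformly bounded, say by $A$. Let $\bar\nu_n$ be the image of $|X_n(v)|^2dv$ under
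$$v\mapsto\big(X_n(v+\cdot)/|X_n(v)|,\ |X_n(v)|\big)\in\mathcal H\times[0,A].$$
A subsequence converges weakly to a measure $\bar\nu$ on pairs $(F,t)$. By Theorem 4.1, almost every $F$ equals $F_u$ for a unique $u$, whose distribution is $|X(u)|^2du$. Define the amplitude $a=t/|X(u)|$.

Almost every $(F,t)$ lies in the support of $\bar\nu$. For such a pair there are points $v_n$ with
$$X_n(v_n+\cdot)\to tF=a\,X(u+\cdot)\quad\text{in }\mathcal H. \tag{4.3}$$
Since $\|X_n\|\to\|X\|$, Fatou's lemma gives $a\le1$. On the other hand, $1/t$ is lower semicontinuous and $\int t^{-1}d\bar\nu_n=\|X_n\|_1$. Hence
$$\int\frac{d\bar\nu}{a\,|X(u)|}\le\liminf_n\|X_n\|_1\le\|X\|_1=\int\frac{d\bar\nu}{|X(u)|}<\infty .$$
It follows that $a=1$ almost everywhere.

By (4.3), after suitable translations $X_n$ converges pointwise to $X$. Every weak limit $z$ of the translated $x_n$ then satisfies $z\star g=x\star g$, so $z=x$. The energy bound in (4.2) makes the convergence strong. For rectified correlations the argument is the same, with $F=\pm F_u$.

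Conversely, if $\|x\star g\|_1=\infty$ then the second condition in (4.2) is void. Let
$$x_n=2^{-1/2}\big(x+x(\cdot-\tau_n)\big),\qquad|\tau_n|\to\infty .$$
For any $f\in L^2$, the difference $[f+f(\cdot-\tau_n)]^k-[f]^k-[f(\cdot-\tau_n)]^k$ tends to zero in $L^2$. This is clear when $f$ has a compact support, and it extends to all $f$ by (2.2). Thus $C_gx_n\to C_gx$ and $\|x_n\|\to\|x\|$. However, $\sup_\tau|\langle x_n,x(\cdot-\tau)\rangle|\to2^{-1/2}\|x\|^2$, so (ii) fails. $\Box$

By compactness, a fixed finite set of correlations serves a whole class of signals. As in the numerical algorithm, the reconstruction is not required to belong to this class.

**Corollary 4.3.** *Let $g\in L^1$ be as in Theorem 4.2, and let $\mathcal K$ be a compact subset of $L^2([0,1]^d)$. For each $\epsilon>0$ there are $\delta>0$ and a finite set of correlations with the following property. Let $x\in\mathcal K$ and $y\in L^2(\mathbb R^d)$. If these correlations differ by at most $\delta$, and if*
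$$\|y\star g\|_1\le\|x\star g\|_1+\delta,\qquad\|y\|\le\|x\|+\delta,$$
*then $\inf_\tau\|y-x(\cdot-\tau)\|\le\epsilon$.*

*Proof:* Enumerate the correlations whose parameters $\lambda,\lambda'$ are rational. If the statement fails, there are counterexamples $(x^{(n)},y_n)$ for the first $n$ correlations and $\delta=1/n$. Along a subsequence, $x^{(n)}\to x$ in $L^2([0,1]^d)$, and hence $x^{(n)}\star g\to x\star g$ in $L^1$.

By (2.2), each correlation is Lipschitz in the signal and locally Lipschitz in $(\lambda,\lambda')$, on bounded subsets of $L^2$. So $(y_n)$ satisfies (4.2). If $x\neq0$ this contradicts Theorem 4.2. If $x=0$ then $x^{(n)}$ and $y_n$ both tend to zero, which is again a contradiction. $\Box$

The corollary applies, for example, to all images on the unit square with given bounds on their amplitude and their total variation.

## 5. Compressive Recovery

For sparse models, the number of correlations needed for exact recovery depends only on the number of parameters. We replace the rectifier by the phase filter
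$$h(\alpha)=\sum_{k\in\mathbb Z}2^{-|k|}e^{ik\alpha}=\frac{3}{5-4\cos\alpha},$$
which keeps all harmonics. A measurement is one real correlation coefficient
$$m_\vartheta(x)=\int|x\star g_\lambda|\,h\big(\alpha-\varphi(x\star g_\lambda)\big)\;|x\star\psi_{\lambda'}|\,h\big(\alpha'-\varphi(x\star\psi_{\lambda'})\big)\,du,$$
indexed by $\vartheta=(\lambda,e^{i\alpha},\lambda',e^{i\alpha'})\in\Theta=(\Lambda\times S^1)^2$. We consider two models, each of dimension at most $D$.

**Piecewise polynomial signals.** Let $d=1$, and let $g=\psi$ be the Cauchy wavelet of integer order $m\ge1$. The model consists of compactly supported piecewise polynomials of degree less than $m$, with at most $K$ breakpoints at arbitrary real positions. We set $D=K(m+1)$.

**Sparse digital images.** In any dimension, take a Poisson low-pass filter and a directional wavelet,
$$\widehat g(\omega)=e^{-|\omega|},\qquad\widehat\psi(\omega)=|\omega|^me^{-|\omega|+\xi\cdot\omega},$$
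with an integer $m\ge1$ and $|\xi|<1$. Since $g(u)$ is a multiple of $(1+u\cdot u)^{-(d+1)/2}$, we can choose $r<(1-|\xi|)/2$ so small that
$$|g(u+\zeta)/g(u)-1|\le1/2\quad\text{for all }u\in\mathbb R^d\text{ and }\zeta\in\mathbb C^d,\ |\zeta|\le r. \tag{5.1}$$
The model consists of images $x=\sum_nx[n]\,\delta_n$ on a finite grid, with $x[n]\ge0$, which have at most $K$ non-zero coefficients in a fixed basis. We set $D=K$. Section 3 applies to these measures after moving a factor $e^{-r|\omega|}$ from the filters to the signal.

**Theorem 5.1.** *In both models, let $P=2D+1$. For almost every $(\vartheta_1,\dots,\vartheta_P)\in\Theta^P$, any two signals of the model which have the same measurements $m_{\vartheta_1},\dots,m_{\vartheta_P}$ are translates of each other.*

The proof combines Proposition 3.2 with a dimension count, of the kind used by Balan et al. (2006), Dym & Gortler (2022) and Amir et al. (2023). It relies on the following facts.

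- If $f(t,u)$ is semialgebraic and integrable in $u$ for every $t$, then $\int f(t,u)\,du$ is a finite sum of products of globally subanalytic functions and their logarithms (Comte et al., 2000; Cluckers & Miller, 2011, Theorem 1.3). It is thus definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries & Miller, 1994).
- A definable subset of a semialgebraic manifold which has an empty interior has a smaller dimension and measure zero. Projections do not increase dimension. The dimension of a definable family is at most that of its base plus the largest dimension of its fibers (van den Dries, 1998, Chapter 4).

*Proof:* Let $x,y$ belong to the model and not be translates. We first show that
$$E_{x,y}=\{\vartheta:m_\vartheta(x)=m_\vartheta(y)\}$$
has an empty interior. Measurements of a non-zero signal are positive, so we may assume that $x$ and $y$ are non-zero. The expansion
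$$m_\vartheta(x)=\sum_{k,k'}2^{-|k|-|k'|}e^{ik\alpha-ik'\alpha'}C_{g,\psi}x(\lambda,k,\lambda',k')$$
is analytic in $(\alpha,\alpha')$. If $E_{x,y}$ had an interior point, all correlations of $x$ and $y$ would therefore agree for $(\lambda,\lambda')$ near some $(\lambda_1,\lambda_2)$.

In the first model, $g_{\lambda_1}$ is an analytic reference filter. We apply Proposition 3.2 to $g_{\lambda_1}$ and $\psi_{\lambda_2}$, with a smaller radius.

In the second model, positivity and (5.1) show that $z_\pm=X(u\mp i\lambda)/X(u)$ satisfies $|z_\pm-1|\le1/2$ for complex $|\lambda|<r$. For real $\lambda$,
$$[X(u-i\lambda)]^{-k}=X(u)\,z_+^{(1-k)/2}\,z_-^{(1+k)/2}.$$
The right side is holomorphic in $\lambda$ and bounded by a multiple of $X(u)$. The correlations are thus analytic in $\lambda$, and they agree for all $\lambda\in\Lambda$. We apply Proposition 3.2 to $g$ and $\psi_{\lambda_2}$, with a smaller radius.

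In both cases $\psi_{\lambda_2}$ covers all frequencies, so $y=ax(\cdot-\tau)$ with $a>0$. Correlations are homogeneous of degree two, so $a=1$. This contradiction proves that $E_{x,y}$ has an empty interior.

The coefficients $x\star g_\lambda(u)$ and $x\star\psi_\lambda(u)$ are semialgebraic functions of $u$, $\lambda$ and the parameters of $x$. In the first model they are rational, because the derivative of order $m$ of $x$ is a finite combination of derivatives of Diracs. In the second model they are finite sums of complex translates of the Poisson kernel or of its derivatives in the scale. The integrand of $m_\vartheta(x)$ is therefore semialgebraic, and $m_\vartheta(x)$ is definable. The pairs which are not translates form a semialgebraic set of dimension at most $2D$.

Let $q=\dim\Theta$. Each $E_{x,y}$ has dimension at most $q-1$. Consider the set of $(x,y,\vartheta_1,\dots,\vartheta_P)$ such that $x,y$ are not translates and all $\vartheta_j$ lie in $E_{x,y}$. Its dimension is at most
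$$2D+P(q-1)<Pq .$$
Its projection on $\Theta^P$ has measure zero, which proves the theorem. $\Box$

Thus $4K+1$ fixed correlations determine every non-negative image with $K$ non-zero wavelet coefficients, up to a translation. Their number does not depend on the size of the grid, and their choice does not depend on which coefficients are non-zero.

**Exact recovery and approximation rates.** Theorem 5.1 counts measurements but does not bound the amplification of noise. Corollary 4.3 tolerates noise but does not count measurements. A proof of the approximation rates observed by Mallat et al. (2020) requires both at once, and remains open. The lattice example of Section 3.2 shows that, for a fixed discrete bank, such a result may also have to exclude some very regular signals.
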